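# Dummy Samples and Unbiased Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized multilevel methods remove the bias from Monte Carlo estimates of $f(\mathbb E R)$, such as log-likelihoods computed from importance weights. We determine for which $f$ this is possible at the usual Monte Carlo rate, with variance and cost averaged over the unknown mean as they are in nested problems. The answer is the Besov class $B^1_{1,1}$, taken locally. It contains all convex functions and some with cusps, yet excludes the generic continuously differentiable function. The construction adapts the augmented distributions behind importance weighted variational inference and assumes only that $R$ has finite variance. For smooth $f$ it is asymptotically as efficient as the biased plug-in estimate. The lower bound also shows that the squared logarithm in the cost of multilevel estimates of nested probabilities cannot be removed.

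## 1 Introduction

Many quantities in machine learning are nonlinear functions of an expectation. One can sample a random variable $R$ with mean $\lambda$, but wants to know $f(\lambda)$. In a latent variable model, $R=p(z,x)/q(z)$ with $z\sim q$ is an importance weight, $\lambda=p(x)$, and $f=\log$. In experimental design and risk estimation, $f(\lambda)$ is itself averaged over an outer random variable [21].

The obvious estimate applies $f$ to the average $\hat\lambda_M$ of $M$ samples. This splits the target in two:

$$
f(\lambda)=\underbrace{\mathbb E f(\hat\lambda_M)}_{\text{plug-in}}+\underbrace{f(\lambda)-\mathbb E f(\hat\lambda_M)}_{\text{remainder}}. \tag{1}
$$

For $f=\log$, the first term is the importance weighted bound [5]. Domke and Sheldon [10] identified the second as a divergence between augmented distributions, in which one distinguished sample is accompanied by $M-1$ "dummy" samples.

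Averaging independent runs does not shrink the remainder. It can be removed by using a random number of samples [17, 22], but the usual Monte Carlo rate is then obtained only when the variance and the expected cost are both finite. This has been achieved for analytic functions [6, 7], for functions with a Hölder derivative [1, 2], and for certain kinks [4, 12], under further assumptions on $R$. For general Lipschitz functions, the available guarantees stop short of finite variance [24]. It has remained unclear whether that reflects the methods or the problem. To our knowledge, no condition on $f$ was known to be both necessary and sufficient.

Our first contribution is an estimator that assumes nothing about $R$ beyond finite variance. We cap large samples, and express the effect of the cap using one distinguished sample and a batch of dummies. The dummies are drawn only when the distinguished sample is large, at a cost of order its square. If $f$ has a Hölder derivative near $\lambda$, the result is exactly unbiased, and its variance times its cost converges to that of the plug-in estimate.

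Our second contribution is the characterization. An unbiased estimator whose variance and cost are locally integrable in $\lambda$ exists if and only if $f$ is continuous and, locally,

$$
\iint\frac{|f(\lambda+h)-2f(\lambda)+f(\lambda-h)|}{h^2}\,dh\,d\lambda<\infty .
$$

Necessity holds for all estimators, however adaptive, even if $R$ is known to take two values. In particular, Lipschitz continuity is neither sufficient nor necessary.

## 2 Unbiased Estimation

An *estimator* reads independent copies of a real random variable $R$, whose law it does not know. It may use its own randomness. It stops after an almost surely finite number $N$ of samples and returns $Y$. We write $\lambda=\mathbb E R$ and $\sigma^2=\mathbb V[R]$.

Let $f$ be defined on an open interval $\Lambda$. The estimator is *unbiased for $f$* if $\mathbb E|Y|<\infty$ and $\mathbb E Y=f(\lambda)$ for every law with $\lambda\in\Lambda$ and $\sigma^2<\infty$. There are two common uses.

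- **A single expectation.** The law of $R$ is fixed, and efficiency is measured by $\mathbb V[Y]\,\mathbb E N$.
- **A nested expectation.** The law of $R$ depends on an outer variable $\xi$, and the target is $\mathbb E_\xi f(\lambda(\xi))$. Each run draws a new $\xi$, so second moments and costs are averaged over $\lambda$.

The second use motivates our main definition. An unbiased estimator is *canonical* if, for every compact $I\subset\Lambda$ and every $s<\infty$, there is an integrable $w:I\to[0,\infty]$ such that

$$
\mathbb E[Y^2+N]\le w(\lambda)\qquad\text{whenever }\lambda\in I,\ \sigma^2\le s. \tag{2}
$$

Suppose $\lambda(\xi)$ has a bounded density supported in $I$, and the inner variances are bounded. Then averaging independent runs of a canonical estimator gives mean squared error $\varepsilon^2$ at expected cost $O(\varepsilon^{-2})$.

## 3 Importance Weighting

Domke and Sheldon [10] work with the augmented density $p_M(z_{1:M},x)=p(z_1,x)q(z_{2:M})$. They show that $p_M/\hat\lambda_M$ is the density of a batch after one member has been selected by importance resampling. This converts a symmetric average over the batch into an expectation involving one distinguished sample.

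The same conversion applies to other functions. If each weight is multiplied by $1+\epsilon t(z)$, then formally

$$
\frac{d}{d\epsilon}\,\mathbb E f(\hat\lambda_M)\Big|_{\epsilon=0}=\int t(z_1)\,p_M(z_{1:M},x)\,f'(\hat\lambda_M)\,dz_{1:M}. \tag{3}
$$

For $f=\log$, this is their self-normalized expectation of $t$. The right-hand side has a computational advantage: if $t$ is usually zero, one can inspect $z_1$ first and usually skip the dummies. We use an exact finite-difference version of Eq. 3, in which the perturbation raises a cap on the weights.

### 3.1 A generative process for the remainder

Let $f$ be measurable, extended arbitrarily to $\mathbb R$. Write $[r]_a=\max(-a,\min(r,a))$ and define

$$
f_n(r)=[f(r)]_n,\qquad \bar R_n=\frac1n\sum_{m=1}^n[R_m]_{\sqrt n},\qquad L_n=\mathbb E f_n(\bar R_n).
$$

Passing from $L_n$ to $L_{2n}$ raises the cap from $a=\sqrt n$ to $b=\sqrt{2n}$ and doubles the batch. We estimate the two changes separately.

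For the cap, draw $H$ uniformly from $\{1,\dots,n\}$ and draw $n-1$ dummy samples. Cap $H-1$ of them at $b$ and the others at $a$, and let $S$ be their sum. For a distinguished value $r$, set

$$
A_n(r)=n\left\{f_n\!\left(\frac{S+[r]_b}{n}\right)-f_n\!\left(\frac{S+[r]_a}{n}\right)\right\}. \tag{4}
$$

This is zero unless $n<r^2$.

For the batch, let $U$ and $V$ be independent averages of $n$ samples capped at $b$, and set

$$
B_n=f_{2n}\!\left(\frac{U+V}2\right)-\frac{f_n(U)+f_n(V)}2 . \tag{5}
$$

> **Algorithm 1.** An estimator of $f(\lambda)$, with batch size $M\ge2$ and levels $\mathcal N=\{M,2M,4M,\dots\}$.
>
> 1. Draw $R_1,\dots,R_M$ and set $Y_1=f_M(\bar R_M)$.
> 2. Set $Y_2=\frac1M\sum_{m=1}^M\sum_{n\in\mathcal N}A_n(R_m)$, drawing fresh dummies only for the terms with $n<R_m^2$.
> 3. Select level $n\in\mathcal N$ with probability $p_n=M/(n\log_2^2(2n))$ and set $Y_3=B_n/p_n$, using fresh samples. With the remaining probability, set $Y_3=0$.
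> 4. Return $Y=Y_1+Y_2+Y_3$.

**Theorem 1 (Decomposition).** *For every measurable $f$ and every law of $R$,*

$$
L_{2n}-L_n=\mathbb E A_n(R)+\mathbb E B_n ,
$$

*where $R$ is independent of the dummies. The cost of Algorithm 1 satisfies*

$$
M\le\mathbb E N\le M\left(1+2\,\mathbb E[R^2;R^2>M]+\frac2{\log_2M}\right).
$$

Capped importance weights are due to Ionides [14]. The term $B_n$ is a capped version of the antithetic difference used in [1, 4], and step 3 is the random truncation of [17, 22]. The new step is the second. A standard multilevel estimator pays for a large batch before learning whether it contains a large weight. Step 2 reverses that order, so its cost is controlled by $\mathbb E R^2$.

## 4 Estimator Variance

For large $M$, the two corrections are negligible in both cost and variance.

**Theorem 2.** *Suppose $\sigma^2<\infty$ and $f$ has a Hölder continuous derivative in some neighborhood of $\lambda$. For every $M\ge2$, Algorithm 1 has mean $f(\lambda)$, finite variance and finite expected cost. Moreover,*

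$$
\lim_{M\to\infty}\mathbb V[Y]\,\mathbb E N=f'(\lambda)^2\sigma^2 . \tag{6}
$$

*If $R\ge0$ and $f$ is nonnegative, nondecreasing and concave on $[0,\infty)$, then $Y\ge0$.*

The algorithm is not told the neighborhood, the Hölder exponent or $\sigma^2$. The limit in Eq. 6 is the delta-method variance of the plug-in estimate. It is also the sequential Cramér–Rao bound [25], for estimators regular enough for that bound to apply.

The closest general result is that of Blanchet, Glynn and Pei [2], who also treat vector means. For a derivative with Hölder exponent $\alpha$, they obtain finite variance and cost by assuming linear growth of $f$ and $3(1+\alpha)$ moments of $R$. Theorem 2 has no growth condition, uses two moments, and attains the constant in Eq. 6. Deligiannidis et al. [9] obtain a comparable efficiency statement for self-normalized importance sampling, using couplings and further moment conditions.

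For $f=\log$, Theorem 2 gives an unbiased estimate of $\log p(x)$ with $\mathbb V[Y]\,\mathbb E N\to\chi^2(p(\cdot\mid x)\,\|\,q)$ whenever this divergence is finite. Weights may equal zero. Earlier multilevel guarantees [15, 23] require more than two moments, along with control of small weights.

For $f(\lambda)=\lambda^\beta$ with $0<\beta<1$, the estimate is also nonnegative, as pseudo-marginal methods require [16].

## 5 Smoothness and Unbiased Estimation

We now drop the smoothness assumption. Write $\Delta_hf(\lambda)=f(\lambda+h)-2f(\lambda)+f(\lambda-h)$.

**Theorem 3 (Characterization).** *For $f:\Lambda\to\mathbb R$, the following are equivalent.*

*(a) $f$ has a canonical estimator.*

*(b) For all $u<v$ in $\Lambda$, some estimator is unbiased for the laws on $\{u,v\}$ with mean $\lambda\in(u,v)$, and on these laws $\mathbb E[Y^2+N]$ is a locally integrable function of $\lambda\in(u,v)$.*

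*(c) $f$ is continuous, and for every compact interval $I\subset\Lambda$ there is a $\delta>0$ with*

$$
\int_I\int_0^\delta\frac{|\Delta_hf(\lambda)|}{h^2}\,dh\,d\lambda<\infty . \tag{7}
$$

Eq. 7 is the local form of the condition defining the Besov space $B^1_{1,1}$. It holds in each of the following cases.

| Function | $\int_I\lvert\Delta_hf\rvert\,d\lambda$ |
|---|---|
| A difference of convex functions | $O(h^2)$ |
| A function with an $\alpha$-Hölder derivative | $O(h^{1+\alpha})$ |
| A cusp $\lvert\lambda-c\rvert^\beta$, $0<\beta<1$ | $O(h^{1+\beta})$ |

Smoothness and cost have been related before for Bernoulli factories, whose outputs lie in $\{0,1\}$ [19, 20]. Koskela et al. [8] construct $[0,1]$-valued estimators from Bernoulli inputs for $f\in C^\rho$ with $\rho>3$, and ask how much of that smoothness their variance guarantee needs. Theorem 3 places no restriction on the output or on the form of the estimator.

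### 5.1 Sums of bumps

A function satisfying Eq. 7 is locally a sum of smooth bumps with summable heights and arbitrary widths. This is classical [11, 18], and we include a short proof.

It is therefore enough to estimate one bump of height one and width $h$. Resolving the bump takes about $h^{-2}$ samples, but this effort is needed only when $\lambda$ is within about $h$ of its center. Combining Algorithm 1 with a pilot test gives integrated cost $O(1/h)$ and integrated second moment $O(h)$. The product does not depend on $h$, so bumps of all widths can be added. Spending more inner samples near a singularity is an idea from nested risk estimation [3, 13].

The same decomposition recovers the constant in Eq. 6 at almost every mean.

**Corollary 4.** *If Theorem 3(c) holds, there are unbiased estimators $(Y_{k,M},N_{k,M})$ and a null set $E\subset\Lambda$ such that every law with $\lambda\in\Lambda\setminus E$ and $\sigma^2<\infty$ satisfies*

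$$
\limsup_{k\to\infty}\ \limsup_{M\to\infty}\ \mathbb V[Y_{k,M}]\,\mathbb E N_{k,M}\le f'(\lambda)^2\sigma^2 .
$$

### 5.2 Likelihood ratios

For necessity, we reweight an entire run of the estimator from mean $\lambda$ to means $\lambda\pm h$. The two likelihood ratios are nonnegative, and their product is at least $1-O(Nh^2)$. For a nonnegative output, this bounds the second difference of its mean from below by a multiple of $-\mathbb E[Y\min(1,Nh^2)]$. Integrating against $dh/h^2$ leaves $\mathbb E[Y\sqrt N]$, which is controlled by the second moment and the cost.

## 6 Nested Expectations

Syed and Wang [24] obtain the Monte Carlo rate for nested expectations under a bounded second derivative. For Lipschitz functions, they control only moments of order below two. The next result shows that finite variance is out of reach for that class. It assumes no uniformity or integrability in $\lambda$.

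**Corollary 5.** *In the Banach space of $2\pi$-periodic $C^1$ functions, every $f$ outside a meagre set has the following property. On no open subinterval of $(0,1)$ is there an estimator that, for every $\lambda$ in that subinterval, has mean $f(\lambda)$, finite variance and finite expected cost on Bernoulli$(\lambda)$ inputs.*

A step function violates Eq. 7 by a logarithm. This is the case of nested probabilities, for which Giles and Haji-Ali [13] give an adaptive multilevel method with cost $O(\varepsilon^{-2}\log^2(1/\varepsilon))$.

Call a method *multilevel* if it returns a fixed finite sum $\sum_kY_k$ of independent terms, where term $k$ draws its own outer variable and runs some estimator on the inner samples. These estimators may be different, biased and adaptive. The cost is $\sum_k(1+N_k)$.

**Corollary 6.** *Let $\nu$ be uniform on $[1/4,3/4]$, and let the inner samples be Bernoulli$(\lambda)$. Suppose a multilevel method estimates $\mathbb P(\lambda>1/2)$ with mean squared error at most $\varepsilon^2$ whenever $\lambda$ has density at most $2$ with respect to $\nu$. For all sufficiently small $\varepsilon$, its expected cost under $\nu$ is at least $c\,\varepsilon^{-2}\log^2(1/\varepsilon)$, where $c>0$ is universal.*

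All our results concern scalar means. Theorem 3 concerns the integrated criterion in Eq. 2. If one asks instead for finite variance and cost at every single mean, Theorem 2 shows that a Hölder derivative suffices and Corollary 5 shows that a continuous derivative does not. We do not characterize that class exactly.

## References

[1] J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

[2] J. Blanchet, P. Glynn and Y. Pei. Unbiased multilevel Monte Carlo: Stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929.

[3] M. Broadie, Y. Du and C. Moallemi. Efficient risk estimation via nested sequential simulation. *Management Science*, 2011.

[4] K. Bujok, B. Hambly and C. Reisinger. Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. *Methodol. Comput. Appl. Probab.*, 2015.

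[5] Y. Burda, R. Grosse and R. Salakhutdinov. Importance weighted autoencoders. *ICLR*, 2016.

[6] N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir. Online learning of noisy data with kernels. *COLT*, 2010.

[7] N. Chopin, F. Crucinio and S. Singh. Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313.

[8] J. Koskela, T. Karvonen, K. Łatuszyński and D. Spanò. A debiased Bernoulli factory and unbiased estimation of a probability. arXiv:2510.01941.

[9] G. Deligiannidis, P. Jacob, E. M. Khribch and G. Wang. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.

[10] J. Domke and D. Sheldon. Importance weighting and variational inference. *NeurIPS*, 2018.

[11] M. Frazier and B. Jawerth. Decomposition of Besov spaces. *Indiana Univ. Math. J.*, 1985.

[12] M. Giles and T. Goda. Decision-making under uncertainty: Using MLMC for efficient estimation of EVPPI. *Statistics and Computing*, 2019.

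[13] M. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertain. Quantif.*, 2019.

[14] E. Ionides. Truncated importance sampling. *J. Comput. Graph. Statist.*, 2008.

[15] K. Ishikawa and T. Goda. Efficient debiased evidence estimation by multilevel Monte Carlo sampling. *UAI*, 2021.

[16] P. Jacob and A. Thiery. On nonnegative unbiased estimators. *Ann. Statist.*, 2015.

[17] D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.*, 2011.

[18] Y. Meyer. *Wavelets and Operators*. Cambridge University Press, 1992.

[19] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.

[20] O. Holtz, F. Nazarov and Y. Peres. New coins from old, smoothly. *Constr. Approx.*, 2011.

[21] T. Rainforth, R. Cornish, H. Yang, A. Warrington and F. Wood. On nesting Monte Carlo estimators. *ICML*, 2018.

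[22] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

[23] Y. Shi and R. Cornish. On multilevel Monte Carlo unbiased gradient estimation for deep latent variable models. *AISTATS*, 2021.

[24] Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.

[25] J. Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Statist.*, 1947.

[26] A. Zygmund. *Trigonometric Series*, Vol. II. Cambridge University Press, 1959.

## A Appendix

### A.1 Proofs for Section 3

**Proof of Theorem 1.** For $0\le k\le n$, let

$$
\ell_k=\mathbb E f_n\Big(\tfrac1n\sum_{m\le k}[R_m]_b+\tfrac1n\sum_{k<m\le n}[R_m]_a\Big).
$$

Then $\ell_0=L_n$ and $\ell_n=\mathbb E f_n(U)$. In $\ell_k-\ell_{k-1}$, relabel $R_k$ as the distinguished sample and the others as dummies. This gives

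$$
\ell_k-\ell_{k-1}=\tfrac1n\,\mathbb E[A_n(R)\mid H=k].
$$

Summing over $k$ yields $\mathbb E A_n(R)=\ell_n-L_n$. Since $(U+V)/2$ has the law of $\bar R_{2n}$, we also have $\mathbb E B_n=L_{2n}-\ell_n$. Adding proves the identity.

Step 1 uses $M$ samples. In step 2, a distinguished value $r$ requires at most $\sum_{n\in\mathcal N,\,n<r^2}n\le2r^2\mathbf 1\{r^2>M\}$ dummies. In step 3, $\sum_np_n\le1/2$, and the expected cost is

$$
\sum_{n\in\mathcal N}2np_n=2M\sum_{j\ge0}(\log_2M+j+1)^{-2}\le \frac{2M}{\log_2M}.\qquad\blacksquare
$$

### A.2 Asymptotics

**Proof of Theorem 2.** Choose $\delta>0$ and $\alpha\in(0,1]$ so that $f'$ is $\alpha$-Hölder on $[\lambda-\delta,\lambda+\delta]$. For large $n$, $f_n=f$ on that interval. Constants below may depend on $f$ and the law of $R$, but not on $n$ or $M$.

*Concentration.* Let $X_n$ be any of $\bar R_n$, $U$, $V$, or $S/n$ with $H$ fixed. It is $1/n$ times a sum of $n$ or $n-1$ independent terms. Each term is bounded by $\sqrt{2n}$ and has mean within $\mathbb E R^2/\sqrt n$ of $\lambda$. Each has variance at most $\sigma^2$, because capping is 1-Lipschitz. Expanding the fourth power gives

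$$
\mathbb E(X_n-\mathbb E X_n)^4\le\frac{3\sigma^4+8\sigma^2}{n^2}. \tag{8}
$$

Also $|\mathbb E X_n-\lambda|\le C/\sqrt n$. From these facts and Bernstein's inequality,

$$
\mathbb E|X_n-\lambda|^{2+2\alpha}\le Cn^{-1-\alpha},\qquad
\mathbb P(|X_n-\lambda|>\delta/2)\le Ce^{-c\sqrt n}. \tag{9}
$$

*First term.* Write $Y_1=f(\lambda)+f'(\lambda)(\bar R_M-\lambda)+e_M$. Always $|e_M|\le CM$. If $M$ is large and $|\bar R_M-\lambda|\le\delta/2$, then $|e_M|\le C|\bar R_M-\lambda|^{1+\alpha}$. By Eq. 9, $\mathbb E e_M^2=O(M^{-1-\alpha})$. Since $M\,\mathbb V[\bar R_M]=\mathbb V[[R]_{\sqrt M}]\to\sigma^2$, it follows that

$$
L_M\to f(\lambda),\qquad M\,\mathbb V[Y_1]\to f'(\lambda)^2\sigma^2 .
$$

*Second term.* Always $|A_n(r)|\le2n^2$. If $n$ is large and $|S/n-\lambda|\le\delta/2$, both arguments in Eq. 4 are within $\delta$ of $\lambda$, so $|A_n(r)|\le C|[r]_b-[r]_a|$. Over $n\in\mathcal N$, the quantities $|[r]_b-[r]_a|$ sum to $(|r|-\sqrt M)_+$. By Minkowski's inequality, enlarging $C$ to cover the finitely many small $n$,

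$$
\Big\|\sum_{n\in\mathcal N}|A_n(R)|\Big\|_2\le C\big\|(|R|-\sqrt M)_+\big\|_2+C\sum_{n\in\mathcal N}n^2e^{-c\sqrt n/2}.
$$

This is finite and tends to zero with $M$. Since $Y_2$ averages $M$ independent copies of $\sum_nA_n(R)$, we get $\mathbb V[Y_2]=o(1/M)$.

*Third term.* Always $|B_n|\le3n$. If $n$ is large and $U,V$ are within $\delta/2$ of $\lambda$, then $|B_n|\le C|U-V|^{1+\alpha}$. By Eq. 9, $\mathbb E B_n^2\le Cn^{-1-\alpha}$. Hence

$$
\mathbb E Y_3^2=\sum_{n\in\mathcal N}\frac{\mathbb E B_n^2}{p_n}\le\frac CM\sum_{n\in\mathcal N}n^{-\alpha}\log_2^2(2n)=o(1/M).
$$

*Conclusion.* These bounds justify exchanging sums and expectations. By Theorem 1,

$$
\mathbb E Y=L_M+\sum_{n\in\mathcal N}(L_{2n}-L_n)=f(\lambda).
$$

The triangle inequality for standard deviations gives $M\,\mathbb V[Y]\to f'(\lambda)^2\sigma^2$, and Theorem 1 gives $\mathbb E N/M\to1$.

Under the last hypothesis of the theorem, $f_n=\min(f,n)$ is nonnegative, nondecreasing and concave on $[0,\infty)$, and $f_{2n}\ge f_n$. Thus $Y_1$, $A_n$ and $B_n$ are all nonnegative. $\blacksquare$

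### A.3 Lower Bounds

**Lemma 7.** *Let $I'$ and $I$ be compact intervals with $I'\subset\operatorname{int}I$ and $I\subset(0,1)$. There are $0<\delta\le\operatorname{dist}(I',I^c)$ and $C<\infty$ with the following property. Take any estimator that halts almost surely on Bernoulli$(\lambda)$ inputs for each $\lambda\in I$, and suppose*

$$
\mathcal V=\int_I\mathbb E_\lambda Y^2\,d\lambda<\infty,\qquad \mathcal W=\int_I\mathbb E_\lambda[1+N]\,d\lambda<\infty .
$$

*Then $F(\lambda)=\mathbb E_\lambda Y$ is finite and continuous on $I$, and*

$$
\int_{I'}\int_0^\delta\frac{|\Delta_hF(\lambda)|}{h^2}\,dh\,d\lambda\le C\sqrt{\mathcal V\mathcal W}. \tag{10}
$$

**Proof.** Treating $Y_+$ and $Y_-$ separately, we may assume $Y\ge0$. Let $\gamma=\operatorname{dist}(I,\{0,1\})$, and let $Q$ be the number of ones read.

*Continuity.* The function $F_n(\lambda)=\mathbb E_\lambda[Y;N\le n]$ is a finite combination of terms $\lambda^i(1-\lambda)^j$. Its coefficients are nonnegative, and they are finite because $F$ is finite almost everywhere on $I$. Differentiating,

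$$
F_n'(\lambda)=\frac{\mathbb E_\lambda[Y(Q-\lambda N);N\le n]}{\lambda(1-\lambda)} .
$$

Wald's second identity at the bounded stopping time $\min(N,n)$ gives

$$
\mathbb E_\lambda[(Q-\lambda N)^2;N\le n]\le\lambda(1-\lambda)\,\mathbb E_\lambda N .
$$

So $|F_n'(\lambda)|\le\gamma^{-1}(\mathbb E_\lambda Y^2\,\mathbb E_\lambda N)^{1/2}$. This bound is integrable on $I$ and does not depend on $n$. As $F_n\uparrow F$, the function $F$ is finite and absolutely continuous on $I$.

*A one-sided bound.* Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals one on $I'$ and is supported in $\operatorname{int}I$. Put $\delta=\operatorname{dist}(\operatorname{supp}\theta,I^c)$. For $\lambda\in\operatorname{supp}\theta$ and $|h|\le\delta$,

$$
F(\lambda+h)=\mathbb E_\lambda[YW_h],\qquad W_h=\Big(1+\frac h\lambda\Big)^Q\Big(1-\frac h{1-\lambda}\Big)^{N-Q}.
$$

The two opposite likelihood ratios satisfy

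$$
1\ge W_hW_{-h}=\Big(1-\frac{h^2}{\lambda^2}\Big)^Q\Big(1-\frac{h^2}{(1-\lambda)^2}\Big)^{N-Q}\ge\Big(1-\frac{Nh^2}{\gamma^2}\Big)_+ .
$$

Therefore $W_h+W_{-h}\ge2\sqrt{W_hW_{-h}}\ge2-2\min(1,Nh^2/\gamma^2)$. Since $\int_0^\infty\min(1,Nh^2/\gamma^2)h^{-2}\,dh=2\sqrt N/\gamma$, we obtain

$$
\int_0^\delta\frac{(\Delta_hF(\lambda))_-}{h^2}\,dh\le\frac4\gamma\,\mathbb E_\lambda[Y\sqrt N]. \tag{11}
$$

*The other side.* By a change of variables,

$$
\Big|\int\theta\,\Delta_hF\Big|=\Big|\int F\,\Delta_h\theta\Big|\le h^2\|\theta''\|_\infty\int_IF .
$$

Combine this with Eq. 11 and the identity $|x|=x+2x_-$. The left side of Eq. 10 is then at most $C\int_I\mathbb E_\lambda[Y\sqrt{1+N}]\,d\lambda$. The Cauchy–Schwarz inequality finishes the proof. $\blacksquare$

**Proof of Theorem 3, (a)⇒(b)⇒(c).** Laws on $\{u,v\}$ have variance at most $(v-u)^2$, so (a) implies (b). Every compact interval in $\Lambda$ lies in some $(u,v)$ with $u,v\in\Lambda$. Map $\{u,v\}$ affinely to $\{0,1\}$ and apply Lemma 7. $\blacksquare$

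**Proof of Corollary 5.** For an interval $I$, let $|f|_I$ be the integral in Eq. 7 with $\delta=1$. On periodic $C^1$ functions this is a seminorm with values in $[0,\infty]$. It is lower semicontinuous by Fatou's lemma.

We first show that it is sometimes infinite. Banach's theorem on lacunary coefficients [26, Chapter XII, §7] states that any square-summable sequence occurs as the cosine coefficients, at the frequencies $2^j$, of a continuous periodic function. Take the sequence $1/j$, subtract the mean, and let $f$ be an antiderivative. The sine coefficient of $\Delta_hf$ at frequency $2^j$ has magnitude $4\sin^2(2^{j-1}h)\,2^{-j}/j$. Hence

$$
\int_0^{2\pi}|\Delta_hf|\,d\lambda\ge c\,2^{-j}/j\qquad\text{for }2^{-j}\le h\le2^{1-j}.
$$

Since $\sum_j1/j$ diverges, $|f|_{[0,2\pi]}=\infty$. For any given $I$, some translate of $f$ therefore has infinite seminorm on $I$.

It follows that each closed set $\{f:|f|_I\le k\}$ has empty interior, since otherwise the seminorm would be finite everywhere. The union of these sets over integers $k$ and intervals with rational endpoints is meagre.

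Now suppose $f$ has an estimator as in the statement on some subinterval. There, $\mathbb E_\lambda[Y^2+N]$ is a finite-valued sum of nonnegative polynomials, so it is lower semicontinuous. By Baire's theorem it is bounded on a smaller interval. Lemma 7 and the boundedness of $f$ then give $|f|_I<\infty$ for some rational $I$. Thus $f$ lies in the meagre set. $\blacksquare$

**Proof of Corollary 6.** We may assume the expected cost is finite. Let $f=\mathbf 1\{\lambda>1/2\}$, $F_k(\lambda)=\mathbb E_\lambda Y_k$, $F=\sum_kF_k$ and $e=F-f$.

The bias is at most $\varepsilon$ under each of the densities

$$
1\qquad\text{and}\qquad1+\tfrac12\Big(\operatorname{sign}e-\int\operatorname{sign}e\,d\nu\Big).
$$

Comparing the two gives $\int|e|\,d\nu\le5\varepsilon$.

Take $I=[1/4,3/4]$ and $I'=[3/8,5/8]$ in Lemma 7. For $h\le\delta$ we have $\int_{I'}|\Delta_hf|=2h$, so $\int_{I'}|\Delta_hF|\ge2h-20\varepsilon$. Integrating over $20\varepsilon\le h\le\delta$ shows that the left side of Eq. 10 is at least $\log(\delta/(20\varepsilon))$.

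Apply Lemma 7 to each $Y_k$ after subtracting its mean under $\nu$, which does not change $\Delta_hF_k$. By the triangle and Cauchy–Schwarz inequalities,

$$
\log\frac{\delta}{20\varepsilon}\le C\Big(\sum_k\mathbb V_\nu[Y_k]\Big)^{1/2}\Big(\sum_k\mathbb E_\nu[1+N_k]\Big)^{1/2}.
$$

By independence, the first sum is at most $\varepsilon^2$. $\blacksquare$

### A.4 Upper Bounds

Let $\|\phi\|_{C^2}$ be the largest of the sup norms of $\phi,\phi',\phi''$. A *bump* with center $x$ and width $h$ is a function $\lambda\mapsto\phi((\lambda-x)/h)$, where $\phi\in C^2$ is supported in $[-1/2,1/2]$, $\|\phi\|_{C^2}\le1$, and $h=2^{-J}$ for an integer $J\ge0$.

We use two lemmas, proved in Section A.4.1.

**Lemma 8 (Estimating a bump).** *Every bump has an unbiased estimator such that, with $\mu=(\lambda-x)/h$,*

$$
\mathbb E Y^2\le C(1+|\mu|)^{-4},\qquad \mathbb E N\le Ch^{-2}(1+|\mu|)^{-5/4}
$$

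*whenever $\sigma^2\le s$ and $|\lambda-x|\le D$. The constant $C$ depends only on $s$ and $D$. The estimator depends on neither.*

**Lemma 9 (Decomposing into bumps).** *Let $f$ satisfy Theorem 3(c), and let $\theta$ be smooth with compact support in $\Lambda$. There is a constant $A$ such that, for every sufficiently small $\epsilon=2^{-J}$,*

$$
\theta f=\sum_ic_i\psi_i\quad\text{pointwise},\qquad \sum_i|c_i|\le A/\epsilon .
$$

*Here each $\psi_i$ is a nonzero bump of width $h_i\le\epsilon$, supported in $\operatorname{supp}\theta$, and each $c_i\ne0$.*

**Proof of Theorem 3, (c)⇒(a).** Using an exhaustion of $\Lambda$ by compact intervals, choose a smooth partition of unity $(\theta_\ell)_{\ell\ge1}$ with compact supports, and compact sets $I_\ell\subset\Lambda$ (possibly empty), such that:

- $I_\ell$ is disjoint from $\operatorname{supp}\theta_\ell$;
- every compact subset of $\Lambda$ lies in $I_\ell$ for all large $\ell$.

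Decompose each piece $\theta_\ell f$ by Lemma 9, with a parameter $\epsilon_\ell$ to be chosen. Let $x_i$ be the center of $\psi_i$, let $(Y_i,N_i)$ be its estimator from Lemma 8, and assign it the rate $r_i=\epsilon_\ell|c_i|h_i$.

*Choice of $\epsilon_\ell$.* Suppose $\lambda\in I_\ell$ and $\sigma^2\le\ell$. For small $\epsilon_\ell$, the centers in piece $\ell$ are bounded away from $I_\ell$. Lemma 8 then gives $\mathbb E Y_i^2\le C_\ell h_i^4$ and $\mathbb E N_i\le C_\ell h_i^{-3/4}$. Summing over the bumps in this piece, and enlarging $C_\ell$,

$$
\sum_ir_i\le C_\ell\epsilon_\ell,\qquad
\sum_i|c_i|\,\mathbb E|Y_i|\le C_\ell\epsilon_\ell,\qquad
\sum_i\frac{c_i^2\,\mathbb E Y_i^2}{r_i}\le C_\ell\epsilon_\ell,\qquad
\sum_ir_i\,\mathbb E N_i\le C_\ell\epsilon_\ell^{1/4}.
$$

The constant does not depend on $\epsilon_\ell$, and the first bound does not involve the law of $R$. Fix $\epsilon_\ell$ so that all four bounds are at most $2^{-\ell}$.

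*The estimator.* Now let $i$ range over the bumps of all pieces. For each $i$, independently run a Poisson$(r_i)$ number of copies of $Y_i$ on fresh samples. Multiply each output by $c_i/r_i$, and let $Y$ be the total. Since $\sum_ir_i\le1$, only finitely many copies are run.

Fix a compact $I\subset\Lambda$ and $s<\infty$, and take any law with $\lambda\in I$ and $\sigma^2\le s$. The four bounds apply to all but finitely many pieces, and the exceptional pieces depend only on $I$ and $s$. On those pieces, $\sum_i|c_i|<\infty$ and $\mathbb E|Y_i|\le C$. Hence $\mathbb E|Y|<\infty$ and

$$
\mathbb E Y=\sum_ic_i\psi_i(\lambda)=f(\lambda).
$$

By the variance formula for compound Poisson sums and Lemma 8,

$$
\mathbb V[Y]+\mathbb E N\le\sum_i\Big(\frac{c_i^2\,\mathbb E Y_i^2}{r_i}+r_i\,\mathbb E N_i\Big)
\le2+C\sum_{i\text{ exceptional}}\frac{|c_i|}{h_i}\Big(1+\frac{|\lambda-x_i|}{h_i}\Big)^{-5/4}. \tag{12}
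$$

The $i$th term of the last sum has integral $8|c_i|$ over $\lambda\in\mathbb R$. So the right side is integrable on $I$. Adding the bounded function $f^2$ gives Eq. 2. $\blacksquare$

**Proof of Corollary 4.** Enumerate the bumps above and let $\tilde f_k=\sum_{i\le k}c_i\psi_i$, which is a $C^2$ function. Estimate $\tilde f_k$ by Algorithm 1. Independently, estimate $f-\tilde f_k$ by averaging $M$ copies of the Poisson estimator restricted to $i>k$. Let $Y_{k,M}$ be the sum of the two estimates.

Let $t_k$ be the tail over $i>k$ of the middle series in Eq. 12. Theorems 1 and 2 give

$$
\limsup_{M\to\infty}\mathbb V[Y_{k,M}]\,\mathbb E N_{k,M}\le\big(\tilde f_k'(\lambda)^2\sigma^2+t_k\big)(1+t_k).
$$

Apply Eq. 12 to a countable exhaustion of pairs $(I,s)$. Outside a single null set of means, $t_k\to0$ for every law with finite variance.

Finally, only finitely many pieces meet a given compact interval, and $\|c_i\psi_i'\|_{L^1}\le|c_i|$. The series for $f$ can therefore be differentiated term by term almost everywhere. So $\tilde f_k'\to f'$ almost everywhere. $\blacksquare$

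#### A.4.1 Proofs of Lemmas

We first treat bumps at unit scale.

**Lemma 10.** *Let $\phi\in C^2$ be supported in $[-1,1]$, with $\|\phi\|_{C^2}\le1$. Run Algorithm 1 with $f=\phi$ and $M=64$ on inputs $Z$ with mean $\mu$ and variance at most $s$. Then, for a constant $C$ depending only on $s$,*

$$
\mathbb E Y=\phi(\mu),\qquad \mathbb E N\le C(1+\mu^2),\qquad \mathbb E Y^2\le\frac C{1+|\mu|}.
$$

**Proof.** The first two claims follow from Theorems 2 and 1. Here $f_n=\phi$, so

$$
|Y_1|\le1,\qquad|A_n(r)|\le|[r]_b-[r]_a|,\qquad|B_n|\le\min\{2,(U-V)^2\}.
$$

Thus $\sum_n|A_n(Z)|\le|Z|$, and Eq. 8 gives $\mathbb E B_n^2\le C/n^2$. It follows that $\mathbb E Y^2\le C(1+\mu^2)$. This proves the last claim when $|\mu|\le\max(8,4\sqrt s)$. By symmetry, it remains to consider $\mu>\max(8,4\sqrt s)$.

For a cap $c>0$, put $t_c=\min(c,\mu)$. For all real $z$,

$$
|[z]_c-t_c|\le\frac{2t_c}{\mu}\,|z-\mu| . \tag{13}
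$$

If $c\ge\mu$, this holds because capping is 1-Lipschitz. If $c<\mu$, the left side is zero for $z\ge c$, is at most $(c/\mu)(\mu-z)$ for $0\le z<c$, and is at most $2c$ for $z<0$.

At level $n\ge64$, let $t=\min(\sqrt n,\mu)\ge8$. For $c\in\{a,b\}$ we have $t\le t_c\le\sqrt2\,t$. By Eq. 13, $[Z]_c$ has mean at least $t/2$ and variance at most $8st^2/\mu^2$.

Let $X_n$ be any of the capped averages in Section A.2, now formed from $Z$. Then $\mathbb E X_n\ge63t/128\ge2+t/5$. Chebyshev's inequality gives

$$
\mathbb P(X_n\le2)\le\frac{200\,s}{n\mu^2}. \tag{14}
$$

We apply this to the three terms of the algorithm. First, $\mathbb E Y_1^2\le C/\mu^2$.

Second, since $b/n<1$,

$$
|A_n(Z)|\le\sqrt n\,\mathbf 1\{Z^2>n\}\,\mathbf 1\{S/n\le2\}.
$$

The two indicators are independent, and $\mathbb P(Z^2>n)\le2\mu^2/n$. Hence

$$
\|Y_2\|_2\le\frac C\mu\sum_{n\in\mathcal N}\min\Big(1,\frac\mu{\sqrt n}\Big)\le\frac{C\log\mu}\mu .
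$$

Third, $B_n=0$ unless $\min(U,V)\le1$, so Eq. 14 gives $\mathbb E B_n^2\le C/(n\mu^2)$. Taking the geometric mean with the earlier bound $C/n^2$ gives $\mathbb E B_n^2\le Cn^{-3/2}/\mu$. Thus $\mathbb E Y_3^2=\sum_n\mathbb E B_n^2/p_n\le C/\mu$. $\blacksquare$

**Proof of Lemma 8.** Let $h=2^{-J}$. For $0\le k\le J$, form $Z^{(k)}$ by averaging $4^{J-k}$ fresh samples, subtracting $x$, and dividing by $h$. It has mean $\mu$ and variance $4^k\sigma^2$.

*Main estimator.* Fix a smooth $\chi$ that equals one on $[-1/2,1/2]$ and is supported in $[-1,1]$. Then $\phi=\phi\chi^7$. Estimate each of the eight factors independently by Lemma 10 with inputs $Z^{(0)}$, rescaling $\chi$ by its $C^2$ norm. The product $Y_*$ has mean $\phi(\mu)$, and its cost $N_*$ in original samples satisfies

$$
\mathbb E Y_*^2\le C(1+|\mu|)^{-8},\qquad \mathbb E N_*\le C\,4^J(1+\mu^2).
$$

*Pilot.* For $k=J,J-1,\dots,1$, draw six independent copies of $Z^{(k)}$, and stop if all six exceed $3^k$ in absolute value. Let $K$ be the stage at which this happens, with $K=0$ if it never does. With probability $81^{-K}$, run the main estimator on fresh samples and return $Y=81^KY_*$. Otherwise return zero. Then

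$$
\mathbb E Y=\phi(\mu),\qquad \mathbb E Y^2=\mathbb E[81^K]\,\mathbb E Y_*^2,\qquad
\mathbb E N\le8\cdot4^J\,\mathbb E[4^{-K}]+\mathbb E[81^{-K}]\,\mathbb E N_* . \tag{15}
$$

*Second moment.* If $k\ge1$ and $3^k\ge2|\mu|$, Chebyshev's inequality gives $\mathbb P(K=k)\le(4s(4/9)^k)^6$. Since $81(4/9)^6<1$,

$$
\mathbb E[81^K]\le1+(2|\mu|)^4+C .
$$

This proves the bound on $\mathbb E Y^2$.

*Cost.* For $|\mu|$ below any threshold depending only on $s$, Eq. 15 gives $\mathbb E N\le C4^J$, as required. So assume $|\mu|$ is large. Let $\kappa$ be the largest integer in $[0,J]$ with $3^\kappa\le|\mu|/2$. Since $|\mu|\le D3^J$, we have $3^\kappa\ge|\mu|/\max(6,D)$.

For $1\le k\le\kappa$, the test at stage $k$ fails to stop with probability at most

$$
24s\,4^k/\mu^2\le24s\,|\mu|^{-1/2}\le1/100 .
$$

The stages use independent samples, so $\mathbb P(K\le\kappa-i)\le100^{-i}$ for $i\ge0$. Consequently $\mathbb E[g^{-K}]\le Cg^{-\kappa}$ for $g\in\{4,81\}$. Because $\log_34>5/4$, this gives

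$$
\mathbb E[4^{-K}]\le C|\mu|^{-5/4},\qquad \mathbb E[81^{-K}]\le C|\mu|^{-4}.
$$

Substituting into Eq. 15 proves the bound on $\mathbb E N$. $\blacksquare$

**Proof of Lemma 9.** Choose a compact interval $I\subset\Lambda$ containing $\operatorname{supp}\theta$ in its interior. Take $\delta$ as in Eq. 7, small enough that the closed $\delta$-neighborhood of $I$ lies in $\Lambda$. Let $\epsilon\le1$ be smaller than both $\delta$ and $\operatorname{dist}(\operatorname{supp}\theta,I^c)$.

*Cutting a smooth function into bumps.* Fix a smooth $\zeta$ supported in $[-1/2,1/2]$ with $\sum_{k\in\mathbb Z}\zeta(u-k/2)=1$. Let $g$ be smooth on $I$ and let $h\le\epsilon$ be dyadic. Multiplying $\theta g$ by the functions $\zeta(\lambda/h-k/2)$ writes it as a finite sum of multiples of bumps of width $h$.

After rescaling each summand to unit width, apply the Sobolev inequality

$$
\|G\|_{C^2[-1/2,1/2]}\le C\int_{-1/2}^{1/2}\big(|G|+|G^{(4)}|\big).
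$$

The intervals involved lie in $I$ and have bounded overlap. So the absolute values of the coefficients sum to at most

$$
\frac{C_\theta}{h}\int_I\big(|g|+h^4|g^{(4)}|\big)\,d\lambda . \tag{16}
$$

*Splitting $f$ by scale.* Let $\eta$ be a smooth even probability density supported in $[-1,1]$. On $I$, set $G_h=f*h^{-1}\eta(\cdot/h)$ and $g_h=G_{h/2}-G_h$. Since $f$ is continuous,

$$
\theta f=\theta G_\epsilon+\sum_{h=\epsilon,\,\epsilon/2,\,\dots}\theta g_h
$$

pointwise. For $g=G_\epsilon$ at scale $\epsilon$, Eq. 16 is $O(1/\epsilon)$, because $f$ is locally bounded.

The kernel $\omega(u)=2\eta(2u)-\eta(u)$ is even and has integral zero. Hence

$$
g_h(\lambda)=\frac1h\int_0^h\Delta_tf(\lambda)\,\omega(t/h)\,dt .
$$

The same formula holds for $h^4g_h^{(4)}$, with $\omega^{(4)}$ in place of $\omega$. For $g=g_h$, Eq. 16 is therefore at most

$$
Ch^{-2}\int_0^h\int_I|\Delta_tf|\,d\lambda\,dt .
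$$

The sum of $h^{-2}$ over dyadic $h\ge t$ is at most $\frac43t^{-2}$. By Eq. 7, the coefficients from all the $g_h$ thus have a sum bounded independently of $\epsilon$. Discarding zero terms completes the proof. $\blacksquare$
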